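# A SHORT PROOF OF CRAIN'S CONVERGENCE THEOREM FOR EXPONENTIAL SERIES ESTIMATORS

Claude

*Autonomous unpublished manuscript*

Crain (1974) estimated a continuous, strictly positive density $f$ on a compact interval by maximum likelihood in exponential families of increasing size. We prove his existence and convergence results from two elementary inequalities between real numbers. The first gives existence and, for each fixed size, strong consistency. The second bounds the $L_1$ error of the limiting fitted density by the uniform distance from $\log f$ to the space of exponents, and bounds the Kullback–Leibler error by the square of that distance. Convergence follows whenever the distance tends to zero, as it always does for Legendre polynomials.

## 1. Introduction

Throughout, $f$ is a continuous, strictly positive density on $[a,b]$ with cdf $F$, and $F_n$ is the empirical cdf of the first $n$ terms of an independent sequence drawn from $f$. Integrals without limits are over $[a,b]$. Fix continuous orthonormal functions $\phi_0,\phi_1,\dots$ with $\phi_0$ constant, and let $V_m$ be the span of $\phi_0,\dots,\phi_m$. The canonical exponential family of size $m$ consists of the densities

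$$p_m(x\mid\tau)=\exp\Big[\sum_{i=1}^m\tau_i\phi_i(x)-\Psi_m(\tau)\Big],\qquad \tau\in R^m, \tag{1.1}$$

where $\Psi_m(\tau)$ makes the integral equal to one.

**Definition 1.1.** For a probability measure $P$ on $[a,b]$, put $Q_P(\tau)=\int\log p_m(x\mid\tau)\,dP(x)$. When they exist, $\tau^*$ is the maximizer of $Q_F$, and the restricted maximum likelihood estimator $\tau_n^*$ is the maximizer of $Q_{F_n}$. Write $p_m^*=p_m(\cdot\mid\tau^*)$, and let $F_m^*$ and $F_{mn}$ be the cdf's of $p_m^*$ and $p_m(\cdot\mid\tau_n^*)$.

Write $I[f;g]=\int f\log(f/g)\,dx$. The main result of Crain [8] is spread over his Theorems 3.1, 3.2, 4.1, 4.3, 4.4 and Corollary 4.1. It has two parts.

**(A)** For each $m$, $\tau^*$ exists and is unique. Almost surely, $\tau_n^*$ exists for all large $n$ and tends to $\tau^*$.

**(B)** For the Legendre polynomials on $[-1,1]$, as $m\to\infty$,

$$I[f;p_m^*]\to0,\qquad \int|p_m^*-f|\,dx\to0,\qquad \sup_x|F_m^*(x)-F(x)|\to0.$$

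Moreover, $\lim_m\lim_nF_{mn}=F$ almost surely, both limits being uniform.

Crain also assumes that the expansions of $f$ and $\log f$ converge uniformly, and he places a regularity condition on the $\phi_i$. We prove (A) and (B) without these two assumptions. The regularity condition appears only in Theorem 3.3, which recovers his supplementary result on samples of fixed size.

Earlier proofs proceed in several stages.

- Existence comes from the convex-support criterion (Barndorff-Nielsen [1, Theorem 9.13]) or from concentration of (1.1) along rays [8]. Bogdan, Bosy and Skalski [4] and Dymetman [10] have short proofs for discrete sample spaces. These bound the normalizer from below by a single atom, a step unavailable for Lebesgue measure.
- Consistency comes from inverting $\nabla\Psi_m$ [8] or from the theory of $M$-estimators (Toda [12]).
- For convergence, one approximates $\log f$, exponentiates, normalizes, estimates the information number of the resulting competitor, and uses the optimality of $\tau^*$. The shortest version known to me is [12, Lemma 4 and Theorem 5]. Borwein and Lewis [5] and Barron and Sheu [2] obtain rates.
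- Pinsker's inequality then gives convergence in $L_1$.

Here the single estimate (3.1) replaces the first two stages, and the single chain (4.2) replaces the last two. The proof of (A) and (B) needs no analysis of $\Psi_m$, no convex geometry and no competitor density. Beyond elementary analysis, it uses only the strong law of large numbers and the Weierstrass approximation theorem. Borrowed ideas are credited in the remarks.

## 2. The exponential family without its normalizer

Write $t_+=\max(t,0)$.

**Lemma 2.1.** *For real $s,t$ and positive $y,z$,*

$$e^t-st\ \ge\ t_+^2-st\ \ge\ s|t|-s^2, \tag{2.1}$$

$$(y-z)(\log y-\log z)\ \ge\ \frac{2(y-z)^2}{y+z}. \tag{2.2}$$

*Proof.* The tangent bound $e^r\ge er$ gives $e^{t/2}\ge t$ for $t\ge0$, so $e^t\ge t_+^2$ for all $t$. The second inequality in (2.1) is $(t_+-s)^2\ge0$, because $t+|t|=2t_+$. For $y>z$, (2.2) says that the mean of the convex function $1/r$ over $[z,y]$ is at least its value at the midpoint. Both sides are symmetric in $y,z$ and vanish when $y=z$. ∎

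We treat the constant term of the exponent as a free parameter.

**Definition 2.1.** For $u\in V_m$, let

$$L_P(u)=\int e^u\,dx-\int u\,dP.$$

**Lemma 2.2.** *Any minimizer $u$ of $L_P$ on $V_m$ satisfies*

$$\int v\,e^u\,dx=\int v\,dP\qquad\text{for all }v\in V_m. \tag{2.3}$$

*At most one $u\in V_m$ satisfies (2.3). If one does, then $e^u=p_m(\cdot\mid\tau)$, where $\tau$ is the unique maximizer of $Q_P$.*

*Proof.* Differentiating $L_P(u+tv)$ at $t=0$ gives (2.3). Conversely, (2.3) implies

$$L_P(u+v)-L_P(u)=\int e^u(e^v-1-v)\,dx>0\qquad(0\ne v\in V_m),$$

so a solution is the unique minimizer of $L_P$. Taking $v=1$ in (2.3) shows that $e^u$ is a density, hence of the form (1.1). The last assertion follows because $Q_P(\tau)=1-L_P(\log p_m(\cdot\mid\tau))$ for every $\tau$, and distinct $\tau$ give distinct densities. ∎

**Remark 2.1.** Freeing the constant term is a known device. It is used by Silverman [11], and $-L_P$ is the dual objective for entropy maximization in Borwein and Lewis [6]. Its advantage here is that $L_F$ is a single integral, so it can be bounded pointwise.

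## 3. Existence and consistency of the estimator

Give $V_m$ the norm $\|u\|=\int|u|f\,dx$. Since $V_m$ is finite-dimensional, convergence in this norm is equivalent to uniform convergence and to convergence of coefficients. In particular, each $L_P$ is continuous.

**Theorem 3.1.** *For every $m$, $\tau^*$ exists and is unique, and $\int v\,(f-p_m^*)\,dx=0$ for all $v\in V_m$.*

*Proof.* Put $s=f(x)$ and $t=u(x)$ in (2.1) and integrate:

$$L_F(u)\ \ge\ \|u\|-\int f^2\,dx. \tag{3.1}$$

Thus $L_F(u)\to\infty$ as $\|u\|\to\infty$, so $L_F$ attains its minimum. Apply Lemma 2.2. ∎

**Theorem 3.2.** *With probability one, for every $m$, the estimator $\tau_n^*$ exists and is unique for all large $n$, and $\tau_n^*\to\tau^*$.*

*Proof.* By the strong law, almost surely $\int\phi_i\,dF_n\to\int\phi_i\,dF$ for every $i$. Work on this event and fix $m$. As $V_m$ is finite-dimensional, for all large $n$ we have $|\int u\,dF_n-\int u\,dF|\le\frac12\|u\|$ for every $u\in V_m$. Then (3.1) gives

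$$L_{F_n}(u)\ \ge\ \tfrac12\|u\|-\int f^2\,dx.$$

So $L_{F_n}$ has a minimizer $u_n$, and Lemma 2.2 yields a unique $\tau_n^*$. The $u_n$ are bounded, since $L_{F_n}(u_n)\le L_{F_n}(0)=b-a$. Each $u_n$ solves (2.3) for $F_n$, so every limit point solves (2.3) for $F$ and therefore equals $\log p_m^*$. Hence $u_n\to\log p_m^*$, and $\tau_n^*\to\tau^*$. ∎

This proves (A). The next theorem concerns samples of fixed size and is not needed for (B).

**Theorem 3.3.** *Assume Crain's regularity condition: each nonconstant member of $V_m$ attains its maximum at no more than $\Phi(m)<\infty$ points. If the support of $P$ has more than $\Phi(m)$ points, then (2.3) has a solution. In particular, $\tau_n^*$ exists almost surely when $n>\Phi(m)$.*

*Proof.* The set $\{u\in V_m:L_P(u)\le b-a\}$ is closed and contains $0$. If it is bounded, $L_P$ has a minimizer and Lemma 2.2 applies. Otherwise it contains a sequence $r_kv_k$ with $r_k\to\infty$, $\|v_k\|=1$ and $v_k\to v$. Since $e^t\ge t_+^2$,

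$$r_k^2\int(v_k)_+^2\,dx-r_k\int v_k\,dP\ \le\ b-a.$$

Dividing by $r_k^2$ and letting $k\to\infty$ gives $v\le0$. Dropping the first term and dividing by $r_k$ gives $\int v\,dP\ge0$. Hence $v$ attains the maximum value $0$ at every point of the support of $P$. The regularity condition forces $v=0$, contradicting $\|v\|=1$.

For the last assertion, the sample points are almost surely distinct. ∎

**Remark 3.1.** If a nonconstant polynomial $v$ of degree at most $m$ attains its maximum over $[a,b]$ at $k$ points, then $2k-2\le m$, because the interior ones are multiple zeros of $v-\max v$. Thus $\Phi(m)=\lfloor m/2\rfloor+1$ serves for Legendre polynomials, which gives [8, Theorem 3.4].

Also, $\nabla\Psi_m(\tau)$ is the mean of $(\phi_1,\dots,\phi_m)$ under (1.1), and (1.1) has full support. So the range of $\nabla\Psi_m$ is exactly the set of such means under measures with more than $\Phi(m)$ support points. This is [8, Theorem 3.3].

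The limiting-direction argument in Theorem 3.3 is standard in convex analysis. Bogdan and Bogdan [3] give an exact existence criterion for families on an interval.

## 4. Estimation of the density and its cdf

**Definition 4.1.** Let $E_m=\inf_{v\in V_m}\sup_x|\log f(x)-v(x)|$.

**Theorem 4.1.** *For every $m$,*

$$\int|f-p_m^*|\,dx\le E_m,\qquad I[f;p_m^*]+I[p_m^*;f]\le E_m^2. \tag{4.1}$$

*Proof.* Write $p=p_m^*$ and $\delta=\int|f-p|\,dx$. For any $v\in V_m$,

$$\begin{aligned}
\delta^2\le\int\frac{2(f-p)^2}{f+p}\,dx&\le\int(f-p)(\log f-\log p)\,dx\\
&=\int(f-p)(\log f-v)\,dx\ \le\ \delta\,\sup_x|\log f-v|.
\end{aligned} \tag{4.2}$$

The first step is the Cauchy–Schwarz inequality, since $(f+p)/2$ has integral one. The second is (2.2). The equality holds by Theorem 3.1, since $v-\log p\in V_m$.

The second integral in (4.2) is $J=I[f;p]+I[p;f]$. Taking the infimum over $v$ gives $\delta^2\le J\le\delta E_m$. Hence $\delta\le E_m$ and $J\le E_m^2$. ∎

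**Corollary 4.1.** *All the limits in* (B) *hold for any system $\{\phi_i\}$ with $E_m\to0$. In particular, they hold for the Legendre polynomials, and for any system in which the expansion of $\log f$ converges uniformly.*

*Proof.* Both information numbers in (4.1) are nonnegative, because $y\log(y/z)\ge y-z$. Also $\sup_x|F_m^*-F|\le\int|p_m^*-f|\,dx$. So (4.1) gives the first three limits.

By the proof of Theorem 3.2, almost surely $\log p_m(\cdot\mid\tau_n^*)\to\log p_m^*$ uniformly for every $m$. Hence $F_{mn}\to F_m^*$ uniformly as $n\to\infty$, and the iterated limit follows.

For the Legendre system, $V_m$ consists of the polynomials of degree at most $m$. Since $\log f$ is continuous, the Weierstrass theorem gives $E_m\to0$. If instead the expansion of $\log f$ converges uniformly, its partial sums show that $E_m\to0$. ∎

This completes the proof of (B).

**Remark 4.1.** Replacing $\log p$ by an arbitrary $v$ in (4.2) is the Galerkin orthogonality argument of Céa [7], applied to the equation $e^u=f$. The inequality $\delta^2\le J$ is the familiar symmetrized form of Pinsker's inequality, and (2.2) is the classical comparison of the logarithmic and arithmetic means. Bounding $J$ by an $L_1$ distance times a uniform bound on a log-ratio also occurs in Dwork, Rothblum and Vadhan [9].

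Error bounds in terms of $E_m$ go back to [5], and the first bound in (4.1) can also be obtained by combining Hoeffding's lemma with Pinsker's inequality. The contribution here is the short derivation of (A) and (B) from (3.1) and (4.2).

**Remark 4.2.** The two remaining theorems of [8] follow as well. If $f$ belongs to the family of size $s$, then $E_m=0$ and $p_m^*=f$ for $m\ge s$. This is [8, Theorem 3.5].

In the Legendre case, $f-p_m^*$ is orthogonal to the polynomials of degree at most $m$. Integration by parts shows that $F-F_m^*$ is orthogonal to those of degree at most $m-1$. A continuous function orthogonal to the polynomials of degree at most $k$ has more than $k$ zeros in $(-1,1)$. Otherwise its product with the polynomial having simple roots at its sign changes would have nonzero integral. This classical argument, which Crain also invokes, gives [8, Theorem 4.2].

## References

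[1] Barndorff-Nielsen, O. (1978). *Information and Exponential Families in Statistical Theory*. Wiley, Chichester.

[2] Barron, A. R. and Sheu, C.-H. (1991). Approximation of density functions by sequences of exponential families. *Ann. Statist.* **19** 1347–1369.

[3] Bogdan, K. and Bogdan, M. (2000). On existence of maximum likelihood estimators in exponential families. *Statistics* **34** 137–149.

[4] Bogdan, K., Bosy, M. and Skalski, T. (2019). Maximum likelihood estimation for discrete exponential families and random graphs. arXiv:1911.13143.

[5] Borwein, J. M. and Lewis, A. S. (1991). Convergence of best entropy estimates. *SIAM J. Optim.* **1** 191–205.

[6] Borwein, J. M. and Lewis, A. S. (1991). Duality relationships for entropy-like minimization problems. *SIAM J. Control Optim.* **29** 325–338.

[7] Céa, J. (1964). Approximation variationnelle des problèmes aux limites. *Ann. Inst. Fourier* **14** 345–444.

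[8] Crain, B. R. (1974). Estimation of distributions using orthogonal expansions. *Ann. Statist.* **2** 454–463.

[9] Dwork, C., Rothblum, G. N. and Vadhan, S. (2010). Boosting and differential privacy. *Proc. 51st IEEE Symp. Foundations of Computer Science* 51–60.

[10] Dymetman, M. (2026). Exponential families from a single KL identity. arXiv:2604.28036.

[11] Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Ann. Statist.* **10** 795–810.

[12] Toda, A. A. (2011). An information-theoretic approach to nonparametric estimation, model selection, and goodness of fit. arXiv:1103.4890.
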